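# The limits of porosity for normal mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a uniformly continuous convex function, bounded from below, on a closed convex subset $K$ of a Banach space. Barshad, Reich and Zaslavski showed that among the bounded self-mappings of $K$ which do not increase $f$, the non-normal ones form a meager set. We characterize the sets $K$ for which this set is σ-porous for every such $f$. On every other $K$, it can fail to be σ-porous with respect to any gauge given in advance. In a reflexive space, the sets of the first kind are exactly those with nonempty relative interior, and this description characterizes reflexivity. On each of the remaining sets in a reflexive space, σ-porosity fails for a function with any prescribed modulus of continuity $\omega$ such that $\omega(t)/t\to\infty$ as $t\to0$. We also show that for nonconstant $f$, provided the spaces involved are nonempty, the sequences which are not weakly normal never form a σ-porous set in the usual product metric.

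*2020 Mathematics Subject Classification.* 28A05, 46B10, 46N10, 54E52, 90C25.

*Key words and phrases.* Lyapunov function, normal mapping, porous set, reflexive space, support point.

## 1. Introduction and background

Let $K$ be a nonempty, closed and convex subset of a real Banach space $X$. Let $f:K\to\mathbb R$ be convex, uniformly continuous and bounded from below. As in [1], $\mathfrak A$ stands for the set of all mappings $A:K\to K$ with bounded range such that
$$f(Ax)\le f(x),\qquad x\in K,$$
with the metric $\rho(A,B)=\sup_{x\in K}\|Ax-Bx\|$. Its continuous members form the subspace $\mathfrak A_c$. We call $f$ *admissible* if, in addition to the above assumptions, $\mathfrak A_c\ne\emptyset$. This is automatic when $K$ is bounded or $f$ attains its infimum.

The sets of all sequences $\mathbf A=\{A_n\}_{n=1}^\infty$ in $\mathfrak A$ and in $\mathfrak A_c$ are denoted by $\mathfrak M$ and $\mathfrak M_c$. We give them the product metric
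$$\rho_1(\mathbf A,\mathbf B)=\sum_{n=1}^\infty2^{-n}\min\{1,\rho(A_n,B_n)\},$$
which induces the weak topology of [1]. The uniformly bounded sequences form the spaces $\mathfrak M_b$ and $\mathfrak M_{bc}$, which carry the metric $d(\mathbf A,\mathbf B)=\sup_n\rho(A_n,B_n)$. All six spaces are complete.

**Definition 1.1** ([1, 6]). A sequence $\mathbf A$ is *weakly normal* if for every $\varepsilon>0$ there are numbers $\delta_n>0$ such that $\limsup_n n\delta_n=\infty$ and
$$f(A_kx)<f(x)-\delta_n\quad\text{whenever }k\le n\text{ and }f(x)\ge\inf f+\varepsilon .$$
It is *normal* if the $\delta_n$ can be chosen independently of $n$. A mapping is normal if the corresponding constant sequence is.

Normality forces the values of $f$ along every trajectory to tend to $\inf f$. Gabour, Reich and Zaslavski [6] proved that it is a generic property when $K$ is bounded. For arbitrary $K$, Barshad, Reich and Zaslavski [1] proved that normality is generic in $\mathfrak A$, $\mathfrak A_c$, $\mathfrak M_b$ and $\mathfrak M_{bc}$, and that weak normality is generic in $\mathfrak M$ and $\mathfrak M_c$.

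A stronger conclusion is known under a stronger hypothesis. If $K$ is bounded and $f$ is Lipschitz, then the non-normal sequences form a σ-porous set (Reich and Zaslavski [9]; see also [10, Chapter 4]). We determine how far the theorems of [1] can be improved in this direction. We are not aware of an earlier example in which their exceptional sets fail to be σ-porous.

Closed balls are denoted by $\bar B(y,r)$. A *gauge* is a nondecreasing function $\varphi$ on $(0,\infty)$ with $0<\varphi(t)\le t$.

**Definition 1.2.** A subset $P$ of a metric space $(Y,d)$ is *porous* if there are $c,r_0>0$ such that, for all $y\in Y$ and $r\in(0,r_0]$, the set $\bar B(y,r)\setminus P$ contains a ball of radius $cr$.

It is *upper $\varphi$-porous* if for each $y\in P$ there are $c>0$ and points $z\neq y$ arbitrarily close to $y$ such that
$$\operatorname{dist}(z,P)>\varphi(c\,d(y,z)).$$
We omit $\varphi$ when $\varphi(t)=t$. The prefix σ indicates a countable union.

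The first notion is the one used in [9, 10]. It implies the second for every gauge; see [3, 12] for background. Our positive results concern the first notion and our negative results concern the second.

The dividing line is a geometric property of $K$. For $y\in K$ and $\delta>0$, put
$$\Sigma(y,\delta)=\Big\{u\in K:\ \xi(u)=\sup_K\xi\ge\xi(y)+\delta\ \text{ for some }\xi\in X^*,\ \|\xi\|=1\Big\}.$$
These are the points of $K$ which lie on a supporting hyperplane at distance at least $\delta$ from $y$.

**Definition 1.3.** The set $K$ is *thick* if for every nonempty relatively open set $U\subset K$ there is $\alpha>0$ with the following property: for all $y\in K$ and $\delta>0$, some $v\in U$ satisfies $\operatorname{dist}(v,\Sigma(y,\delta))\ge\alpha$. Here $\operatorname{dist}(v,\emptyset)=\infty$.

**Example 1.4.** The *relative interior* of $K$ is its interior in its closed affine hull. If it is nonempty, then it is dense in $K$. It misses every $\Sigma(y,\delta)$, because a functional which is maximal at a relative interior point is constant on $K$. Hence such a set $K$ is thick, and $v$ can be chosen independently of $y$ and $\delta$.

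Section 2 contains the statements of the main theorems, and Section 3 the tools. Thick sets are treated in Section 4, the counterexamples in Section 5, and weak normality in Section 6. The main theorems are deduced in Section 7.

## 2. Statements of the main results

Call an admissible function $f$ *$\varphi$-resistant* if both of the following assertions hold.

- In each of the spaces $\mathfrak A$, $\mathfrak A_c$, $\mathfrak M_b$ and $\mathfrak M_{bc}$, the set of non-normal elements is not σ-upper $\varphi$-porous.
- There is a nonempty level set $S=\{f=a\}$, with $a>\inf f$, such that in $\mathfrak A$ and in $\mathfrak M_b$ the set of elements which leave $S$ invariant is not σ-upper $\varphi$-porous.

For the elements in the second assertion, no trajectory starting in $S$ minimizes $f$. We again omit $\varphi$ when $\varphi(t)=t$.

**Theorem 2.1.**

(a) *If $K$ is thick and $f$ is admissible, then the non-normal elements form σ-porous subsets of $\mathfrak A$ and $\mathfrak M_b$. If, in addition, $K$ is separable or has nonempty relative interior, then the same is true in $\mathfrak A_c$ and $\mathfrak M_{bc}$.*

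(b) *If $K$ is not thick, then for every gauge $\varphi$ there is a $\varphi$-resistant function $f$ on $K$. It can be chosen so that $f(x)\ge f(x_*)+\|x-x_*\|$ for some $x_*\in K$ and all $x\in K$.*

**Theorem 2.2.**

(a) *Assume that the intersections of $K$ with closed balls are weakly compact. Then $K$ is thick if and only if its relative interior is nonempty. If the relative interior is empty, and $\omega:(0,\infty)\to(0,\infty)$ is nondecreasing with $\lim_{t\to0}\omega(t)/t=\infty$, then there is a resistant function $f$ on $K$ such that*
$$|f(x)-f(y)|\le\omega(\|x-y\|)\quad\text{whenever }0<\|x-y\|\le1 .$$

(b) *Every nonreflexive Banach space contains a separable closed convex cone which is thick and has empty relative interior.*

Thus $X$ is reflexive if and only if all its thick sets have nonempty relative interior. Part (a) applies to every infinite-dimensional compact convex set. So in no infinite-dimensional Banach space can the Lipschitz condition of [9] be replaced by one of these weaker moduli.

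**Theorem 2.3.** *Let $f$ be admissible and nonconstant, and let $Y$ be $(\mathfrak M,\rho_1)$ or $(\mathfrak M_c,\rho_1)$.*

(a) *The set of sequences in $Y$ which are not weakly normal is not σ-upper porous.*

(b) *Each $\mathbf A\in Y$ outside a σ-porous set has the following property. For every $\varepsilon>0$ there is $N$ such that $f(B_N\cdots B_1x)<\inf f+\varepsilon$ for all $x\in K$ and all $\mathbf B$ in some neighborhood of $\mathbf A$.*

In this metric, therefore, the convergence assertion of [1, Theorem 2.1] can be strengthened to a porosity result. Its weak normality assertion cannot, even for $f(x)=x$ on $[0,1]$.

Example 5.4 complements these theorems. It gives an affine function on a Hilbert cube for which the *continuous* mappings with a non-minimizing *fixed point* do not form a σ-upper porous set.

## 3. Auxiliary results

We say that a function $\Phi$ has *slope at most $\Lambda$* at $y$ if $\Phi(x)\ge\Phi(y)-\Lambda\|x-y\|$ for all $x$ in its domain. We use three classical facts.

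- *Ekeland's principle* [4]. Let $\Phi$ be continuous and bounded from below on a closed set $Z\subset X$, and let $x\in Z$ and $\Lambda>0$. Then $\Phi$ has slope at most $\Lambda$ at some $y\in Z$ with $\Phi(y)+\Lambda\|y-x\|\le\Phi(x)$.
- *The sum rule.* Let $\Phi$ be convex and continuous on $X$, let $T$ be convex on a convex set $Z$, and let $y$ minimize $\Phi+T$ over $Z$. Then there is $\xi\in-\partial\Phi(y)$ such that $\xi(x-y)\le T(x)-T(y)$ for all $x\in Z$.
- *Michael's theorem* [7]. Consider a lower semicontinuous mapping from a metric space to the nonempty closed convex subsets of $X$. Every continuous selection of it over a closed subset extends to a continuous selection over the whole space.

Michael's theorem is applied below in much the same way as in [1, 6].

**Lemma 3.1.** *Let $A\in\mathfrak A$, let $I\subset K$ be closed, and let $b:I\to K$ satisfy $f(bx)\le f(x)$ and $\|bx-Ax\|<\varepsilon$ on $I$. Then $b$ extends to some $B\in\mathfrak A$ with $\rho(A,B)\le\varepsilon$. If $A$ and $b$ are continuous, then $B$ can be chosen continuous.*

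*Proof.* For the first assertion, put $B=A$ outside $I$. For the second, let
$$\Gamma(x)=\{v\in K:f(v)\le f(x),\ \|v-Ax\|<\varepsilon\}.$$
This set is convex and contains $Ax$. Let $v\in\Gamma(x)$. Either $v$ minimizes $f$, or by convexity there are points arbitrarily close to $v$ at which $f<f(v)$. In both cases, every neighborhood of $v$ contains a point which belongs to $\Gamma(x')$ for all $x'$ near $x$. Hence $x\mapsto\overline{\Gamma(x)}$ is lower semicontinuous, and Michael's theorem applies. □

A *$\varphi$-ladder* in a metric space $Y$ is a sequence of nonempty sets $G_1\subset G_2\subset\cdots\subset Y$ for which there are numbers $r_j>0$ such that, for all $y\in Y$,
$$\operatorname{dist}(y,G_j)<r\le r_j\quad\Longrightarrow\quad\operatorname{dist}(y,G_{j+1})\le\varphi(r/j).\tag{3.1}$$
Deleting finitely many initial terms leaves a $\varphi$-ladder. The next lemma is a variant of Foran's method [5] (see also [12]), in a form which passes easily to spaces of mappings.

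**Lemma 3.2.** *Let $\{G_j\}$ be a $\varphi$-ladder in a complete metric space $(Y,d)$. For every sequence of positive numbers $\eta_j$, the set*
$$E=\{y\in Y:\operatorname{dist}(y,G_j)\le\eta_j\text{ for all }j\}$$
*is not σ-upper $\varphi$-porous. In particular, the closure of $G=\bigcup_jG_j$ is not σ-upper $\varphi$-porous.*

*Proof.* Write $d_j=\operatorname{dist}(\cdot,G_j)$. A *cell* is a nonempty set of the form
$$W(V,\psi)=\{y\in V\cap G:d_j(y)<\psi_j\text{ for all }j\},$$
where $V$ is open and $\psi$ is a positive sequence. We claim that if $P$ is upper $\varphi$-porous, then every cell $W=W(V,\psi)$ contains cells of arbitrarily small diameter whose closures miss $P$.

If $W\not\subset\overline P$, it suffices to shrink $V$ around a point of $W\setminus\overline P$. Assume that $W\subset\overline P$, and choose $k$ and $y_0\in W\cap G_k$. Let $V'$ be a small open ball about $y_0$ whose closure lies in the open set
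$$O=\{y\in V:d_i(y)<\psi_i\text{ for }i\le k\}.$$
Put $\psi_i'=\psi_i$ for $i<k$, and
$$\psi'_i=\tfrac14\min\{\psi_i,\psi_{i+1},r_{i+1},1/i\}\quad\text{for }i\ge k.$$
Then $y_0\in W':=W(V',\psi')\subset W$.

Fix $y\in\overline{W'}$. Let $z\in Y$ be such that $r=d(y,z)$ satisfies $0<r\le\psi'_k$ and $\bar B(y,3r)\subset O$. Let $j>k$ be the least index with $\psi'_j<r$. Then $r\le\psi'_{i-1}$ for $k<i\le j$, and $d_j(z)<2r\le r_j$. By (3.1),
$$d_{j+1}(z)\le\varphi(2r/j)\le r.$$
Every $w\in G_{j+1}$ with $d(w,z)<2r$ belongs to $W$. Indeed, $w\in O$, we have $d_i(w)=0$ for $i>j$, and
$$d_i(w)<\psi_i'+3r\le\psi'_i+3\psi'_{i-1}\le\psi_i\quad\text{for }k<i\le j.$$
Consequently $\operatorname{dist}(z,P)\le\operatorname{dist}(z,W)\le\varphi(2r/j)$. Since $j\to\infty$ as $r\to0$, Definition 1.2 shows that $y\notin P$. This proves the claim.

Now let $P_1,P_2,\dots$ be upper $\varphi$-porous. Starting from the cell $W(Y,\eta)\supset G_1$, choose nested cells $W_m$ with diameters tending to zero and $\overline{W_m}\cap P_m=\emptyset$. The common point of their closures lies in $E\setminus\bigcup_mP_m$. For the last assertion, take $\eta_j=1/j$. □

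**Lemma 3.3.** *Let $f$ be admissible, let $a>\inf f$, and put $C=\{f\le a\}$ and $S=\{f=a\}$. If the metric space $C$ has a $\varphi$-ladder $\{G_j\}$ consisting of subsets of $S$, then $f$ is $\varphi$-resistant.*

*Proof.* Let $Y$ be one of the four spaces. Put $I=S$ if $Y$ is $\mathfrak A$ or $\mathfrak M_b$. Otherwise let $I$ consist of one point of $S$. Let $\mathcal G_j$ be the set of elements of $Y$ all of whose mappings send $I$ into $G_j$. These sets increase, and they are nonempty by Lemma 3.1.

Suppose that an element of $Y$ is at distance less than $r\le r_j$ from $\mathcal G_j$. For each of its mappings $A$ and each $x\in I$, we have $Ax\in C$ and $\operatorname{dist}(Ax,G_j)<r$. Hence $\operatorname{dist}(Ax,G_{j+1})\le\varphi(r/j)$. Applying Lemma 3.1 with an arbitrary $\varepsilon>\varphi(r/j)$, we see that the element is at distance at most $\varphi(r/j)$ from $\mathcal G_{j+1}$.

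Thus $\{\mathcal G_j\}$ is a $\varphi$-ladder in $Y$. Every element of the closure of $\bigcup_j\mathcal G_j$ sends $I$ into $S$, and so is not normal. Apply Lemma 3.2. □

The following consequence of thickness rests on the argument of Bishop and Phelps [2].

**Lemma 3.4.** *Let $y,v,w\in K$, $\gamma\in(0,1)$ and $\alpha,\delta>0$. Assume that*
$$\operatorname{dist}(v,\Sigma(y,\delta))\ge\alpha\quad\text{and}\quad\|w-(1-\gamma)y-\gamma v\|\le\alpha\gamma/3.$$
*Then $w$ is within $2\delta$ of a point of $(1-\gamma)y+\gamma K$.*

*Proof.* Put $p=y+(w-y)/\gamma$, so that $\|p-v\|\le\alpha/3$. By Ekeland's principle, there is $u\in K$ with $\|p-u\|\le\alpha/3$ which minimizes $\|p-\cdot\|+\frac13\|\cdot-u\|$ over $K$. We may assume that $u\ne p$.

The sum rule provides a functional which attains its supremum over $K$ at $u$ and is within $1/3$ of a norming functional of $p-u$. Normalizing it, we obtain $\xi$ with
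$$\|\xi\|=1,\qquad\xi(u)=\sup_K\xi,\qquad\xi(p-u)\ge\tfrac12\|p-u\|.$$
Since $\|u-v\|<\alpha$, we have $u\notin\Sigma(y,\delta)$, and so $\xi(u-y)<\delta$. Therefore
$$\|w-(1-\gamma)y-\gamma u\|=\gamma\|p-u\|\le2\gamma\xi(p-u)=2\xi(w-u)+2(1-\gamma)\xi(u-y)<2\delta.\qquad\square$$

**Lemma 3.5.** *Let $K$ be thick, and let $U\subset K$ be nonempty, convex and relatively open, with diameter at most $1$. There is $\beta>0$ with the following property. For every $\delta>0$ there is a mapping $v:K\to U$ such that, whenever $y,w\in K$, $\gamma\in(0,1)$ and*
$$\|w-(1-\gamma)y-\gamma v(y)\|\le\beta\gamma,$$
*the point $w$ is within $2\delta$ of a point of $(1-\gamma)y+\gamma K$. If $K$ is separable or has nonempty relative interior, then $v$ can be chosen continuous.*

*Proof.* Take $\alpha\le1$ as in Definition 1.3 and put $\beta=\alpha^2/18$. The first assertion follows from Lemma 3.4. If the relative interior is nonempty, take $\alpha$ and a constant $v$ from Example 1.4.

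Now let $\{y_i\}$ be dense in $K$. For $y,y'\in K$, $\lambda\in(0,1]$ and $\bar y=\lambda y+(1-\lambda)y'$, the definition of $\Sigma$ gives
$$\Sigma(y,\delta)\subset\Sigma(\bar y,\lambda\delta),\qquad\Sigma(\bar y,\delta)\subset\Sigma(y,\delta)\cup\Sigma(y',\delta).\tag{3.2}$$
By the first inclusion, any finite union of sets of the form $\Sigma(\cdot,\cdot)$ is contained in a single such set. Starting with any $v_0\in U$, we can therefore choose $v_n\in U$ at distance at least $\alpha$ from
$$\Sigma(v_{n-1},\delta)\cup\bigcup_{i\le n}\Sigma(y_i,\delta/2).$$

Let $\{\chi_i\}$ be a locally finite partition of unity on $K$ subordinate to the open balls of radius $\delta/2$ about the $y_i$. Write $\sum_ii\chi_i(y)=n+\lambda$, where $n$ is an integer and $0\le\lambda<1$, and define
$$v(y)=(1-\lambda)v_n+\lambda v_{n+1}.$$
This mapping is continuous. Some $i\le n$ satisfies $\|y-y_i\|<\delta/2$, so $\Sigma(y,\delta)\subset\Sigma(y_i,\delta/2)$. Hence both $v_n$ and $v_{n+1}$ are at distance at least $\alpha$ from $\Sigma(y,\delta)$.

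If $\lambda\le\alpha/6$, then $\|v(y)-v_n\|+\beta\le\alpha/3$, and Lemma 3.4 applies with $v_n$ in place of $v$. If $\lambda>\alpha/6$, write
$$(1-\gamma)y+\gamma v(y)=(1-\gamma\lambda)\bar y+\gamma\lambda v_{n+1},\qquad\bar y\in[y,v_n].$$
By (3.2), $\operatorname{dist}(v_{n+1},\Sigma(\bar y,\delta))\ge\alpha$. Also $\beta\gamma\le\alpha\gamma\lambda/3$. Lemma 3.4 now places $w$ within $2\delta$ of a point of
$$(1-\gamma\lambda)\bar y+\gamma\lambda K\subset(1-\gamma)y+\gamma K.\qquad\square$$

## 4. Porous sets of non-normal mappings on thick sets

We perturb by convex combinations, as in [1, 6, 9]. The Lipschitz condition is not needed because the number $\beta$ in Lemma 3.5 does not depend on $\delta$.

**Theorem 4.1.** *Let $K$ be thick and let $f$ be admissible. The non-normal elements form σ-porous subsets of $\mathfrak A$ and $\mathfrak M_b$. They also do so in $\mathfrak A_c$ and $\mathfrak M_{bc}$ if $K$ is separable or has nonempty relative interior.*

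*Proof.* We treat sequences; for single mappings, omit the index $n$. Assume that $\inf f=0$. For $\varepsilon,R>0$, let $P$ be the set of sequences such that $\|A_nx\|\le R$ for all $n$ and $x$, and
$$\inf\{f(x)-f(A_nx):n\ge1,\ f(x)\ge\varepsilon\}=0.$$
Countably many such sets cover the non-normal sequences, so it suffices to show that $P$ is porous.

Choose $z\in K$ and $s\in(0,1/2]$ such that $f\le\varepsilon/2$ on $K\cap\bar B(z,3s)$. Let $U=\{x\in K:\|x-z\|<s\}$, and take $\beta\le s$ from Lemma 3.5. Let $\chi:K\to[0,1]$ be continuous, equal to $0$ where $f\le\varepsilon/2$ and to $1$ where $f\ge\varepsilon$.

Let $\mathbf A$ and $r\in(0,1]$ be given. We may assume that $\bar B(\mathbf A,r)$ meets $P$, so that $\|A_nx\|\le R+1$. Put
$$\gamma=\frac r{2(R+2+\|z\|)}.$$
Choose $\delta\in(0,s\gamma/2]$ such that $|f(w)-f(w')|\le\gamma\varepsilon/4$ whenever $\|w-w'\|\le2\delta$. With $v$ from Lemma 3.5, define
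$$B_nx=(1-\gamma\chi(x))A_nx+\gamma\chi(x)\,v(A_nx).$$
By convexity, $f(B_nx)\le f(x)$. Moreover, $d(\mathbf A,\mathbf B)\le r/2$, and $B_n$ is continuous if $A_n$ and $v$ are.

Suppose that $d(\mathbf D,\mathbf B)\le\beta\gamma$ and $f(x)\ge\varepsilon$. By Lemma 3.5, there is $u\in K$ with
$$\|D_nx-(1-\gamma)A_nx-\gamma u\|\le2\delta.$$
Then $\|u-v(A_nx)\|\le\beta+2\delta/\gamma\le2s$, so $f(u)\le\varepsilon/2$. It follows that
$$f(D_nx)\le(1-\gamma)f(x)+\gamma\varepsilon/2+\gamma\varepsilon/4\le f(x)-\gamma\varepsilon/4 .$$
Thus $\bar B(\mathbf B,\beta\gamma)\subset\bar B(\mathbf A,r)\setminus P$. The ratio $\beta\gamma/r$ depends on neither $\mathbf A$ nor $r$. □

**Theorem 4.2.** *Every nonreflexive Banach space $X$ contains a separable, thick, closed convex cone with empty relative interior.*

*Proof.* By a theorem of Singer and Pełczyński [8, 11], there are a bounded basic sequence $\{e_n\}$ in $X$ and a functional in $X^*$ which equals $1$ at every $e_n$. Let $Z$ be the closed span of $\{e_n\}$. The functionals
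$$s_n\Big(\sum_kx_ke_k\Big)=\sum_{k\ge n}x_k$$
are then uniformly bounded on $Z$ and tend to zero pointwise. Let $b$ bound all the norms $\|e_n\|$ and $\|s_n\|$, and put
$$K=\{x\in Z:s_n(x)\ge0\text{ for all }n\}.$$
This cone contains every $e_n$, so its closed affine hull is $Z$. For $x\in K$ and $\lambda>0$, we have $s_n(x-\lambda e_n)<0$ for large $n$. Hence the relative interior of $K$ is empty.

Let $U\subset K$ be nonempty and relatively open. Choose $z\in K$ and $\lambda>0$ with $K\cap\bar B(z,\lambda b)\subset U$, and put $\alpha=\lambda/b$. Given $y\in K$ and $\delta>0$, choose $N$ and $y'\in\operatorname{span}\{e_1,\dots,e_N\}$ with $\|y-y'\|<\delta$. Put $v=z+\lambda e_N\in U$.

Let $u\in K$ satisfy $\|u-v\|<\alpha$. Then $s_n(u)>0$ for $n\le N$, while $s_n(y')=0$ for $n>N$. So $u+t(u-y')\in K$ for small $t>0$. If a unit functional $\xi$ attains its supremum over $K$ at $u$, it follows that $\xi(u)\le\xi(y')<\xi(y)+\delta$. Thus $u\notin\Sigma(y,\delta)$, and $K$ is thick. □

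## 5. Resistant functions

**Theorem 5.1.** *If $K$ is not thick and $\varphi$ is a gauge, then there are $x_*\in K$ and a $\varphi$-resistant function $f$ on $K$ with $f(x_*)=0$ and $f(x)\ge\|x-x_*\|$ for all $x\in K$.*

*Proof.* There are a nonempty relatively open set $U\subset K$, points $y_n\in K$ and numbers $\delta_n>0$ such that
$$\operatorname{dist}(v,\Sigma(y_n,\delta_n))<1/n\quad\text{for all }v\in U.$$
Form an infinite convex combination $x_*$ of a point of $U$ and all the $y_n$, giving the $y_n$ positive weights $\lambda_n$ so small that the series converges and $x_*\in U$. By (3.2), $\Sigma(y_n,\delta_n)\subset\Sigma(x_*,\lambda_n\delta_n)$.

Translate so that $x_*=0$. Since $K$ is not a singleton, we can fix $a\in(0,1]$ such that $K\cap\bar B(0,a)\subset U$ and $\frac12K$ contains a point of norm $a$.

For $\delta>0$, the function
$$q(x)=\sup\Big\{\xi(x):\|\xi\|\le1/\delta,\ \sup_K\xi\le1\Big\}$$
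is sublinear and Lipschitz. It is at most $1$ on $K$ and equals $1$ on $\Sigma(0,\delta)$. Given $\theta\in(0,1)$, choose $\delta$ so that every point of $U$ is within $\theta$ of a point of $\Sigma(0,\delta)$, and put
$$g_\theta=\theta^{-1}\max\{q-1+\theta,0\}.$$
This is a convex Lipschitz function from $K$ to $[0,1]$ which vanishes on $(1-\theta)K$. For each $v\in U$ there is $w\in K$ such that
$$\|w-v\|\le\theta,\qquad g_\theta((1-\theta')w)\ge\tfrac12\quad\text{for }0\le\theta'\le\theta/2.\tag{5.1}$$

Put $f_0(x)=\|x\|$ and $\theta_0=1$. Given $f_k$, let $L_k\ge1$ be a common Lipschitz constant of $f_0,\dots,f_k$, with $L_k\ge L_{k-1}$ if $k\geq1$. Define
$$s_k=\frac{4^{-k}}{L_k},\qquad\theta_{k+1}=\frac12\min\Big\{\theta_k,\varphi\Big(\frac{s_k}{k+1}\Big)\Big\},\qquad f_{k+1}=f_k+2^{-k-1}g_{\theta_{k+1}}.$$
The uniform limit $f$ of the $f_k$ satisfies $f(0)=0$ and $f(x)\ge\|x\|$, and it is admissible. Put $C=\{f\le a\}\subset U$, $S=\{f=a\}$ and
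$$G_j=\{y\in S:f_i(y)\ge a-8^j4^{-i}\text{ for all }i\ge0\}.$$
These sets increase, and they contain the points of $\frac12K$ of norm $a$. By Lemma 3.3, it remains to verify (3.1) in $C$.

Let $y\in G_j$, $v\in C$ and $\|y-v\|<r$, where $s_{k+1}<r\le s_k$. By taking $r_j$ small, we may assume that
$$k\ge j\quad\text{and}\quad(8^j+2)4^{-k}<2^{-k-3}.$$
Choose $w$ as in (5.1) for $\theta=\theta_{k+2}$. Put $w_0=(1-\theta_{k+3})v$ and $w_1=(1-\theta_{k+3})w$. Every $u\in[w_0,w_1]$ satisfies
$$\|u-v\|\le2\theta_{k+2}\le\varphi(r/j).\tag{5.2}$$
In particular $\|u-y\|\le2s_k$, and therefore
$$f_i(u)\ge a-(8^j+2)4^{-i}\quad\text{for }i\le k.\tag{5.3}$$

By convexity, $f(w_0)\le a$. By (5.1) and (5.3), $f(w_1)\ge f_k(w_1)+2^{-k-3}>a$. So some $u\in[w_0,w_1]$ lies in $S$.

We check that $u\in G_{j+1}$. For $i\le k$, use (5.3). For $i=k+1$, use $f_{k+1}\ge f_k$, (5.3) and $4(8^j+2)\le8^{j+1}$. For $i\ge k+2$, we have $f_i(u)=f(u)=a$, because $u\in(1-\theta_{k+3})K$. Now (5.2) gives (3.1). □

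This construction gives no control of the modulus of continuity. To obtain such control, we build a ladder from points of bounded slope. The next lemma produces such points on a prescribed level set.

**Lemma 5.2.** *Let $f:Z\to[0,2]$ be continuous and convex on a convex set $Z$. Let $a\ge0$ and $y\in C=\{f\le a\}$. Suppose that a convex $N$-Lipschitz function $\Psi$ on $Z$ satisfies $\Psi(y)=0$, $\Psi\ge0$ on $C$, and $\Psi(z)\le-\mu<0$ for some $z\in Z$. Then $f(y)=a$, and $f$ has slope at most $2N/\mu$ at $y$.*

*Proof.* On the segment $(y,z]$ we have $\Psi<0$, and hence $f>a$. So $f(y)=a$. If $x\in Z$ and $e=a-f(x)>0$, then $(2x+ez)/(2+e)\in C$. Consequently
$$0\le2\Psi(x)+e\Psi(z)\le2N\|x-y\|-e\mu.\qquad\square$$

**Theorem 5.3.** *Assume that $K$ has empty relative interior and that its intersections with closed balls are weakly compact. For every $\omega$ as in Theorem 2.2, there is a resistant function $f$ on $K$ such that $|f(x)-f(y)|\le\omega(\|x-y\|)$ whenever $0<\|x-y\|\le1$.*

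*Proof.* We may assume that $0\in K$ and that $X$ is the closed span of $K$. The set $Z=K\cap\bar B(0,1)$ is weakly compact, has empty interior and spans a dense subspace. Fix $a\in(0,1/2]$ and $z_0\in Z$ with $\|z_0\|>a$. We first construct $f$ on $Z$.

*Step 1: a building block.* Let $\eta\in(0,1)$. Separating $Z$ from a point outside $Z$ close to a given $x\in Z$, we find a unit functional $\xi$ with $\xi(x)>\sup_Z\xi-\eta$. By weak compactness, finitely many unit functionals $\xi_1,\dots,\xi_m$ suffice for all $x\in Z$. Thus
$$g(x)=\eta+\max_i\Big(\xi_i(x)-\sup_Z\xi_i\Big)$$
takes values in $[0,\eta]$ on $Z$.

The positive multiples of the points of $Z-Z$ are dense in $X$. So there are $p_i\ne q_i$ in $Z$ such that the unit vectors $u_i=(p_i-q_i)/\|p_i-q_i\|$ satisfy $\xi_i(u_i)\ge3/4$. Let $c$ be the average of the $2m$ points $p_i,q_i$, and put $Z'=(1-\eta)Z+\eta c$. For some $\tau\in(0,1]$,
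$$v\pm\tau u_i\in Z\quad\text{for all }v\in Z'\text{ and all }i.\tag{5.4}$$
Put $\kappa=\tau/80$ and
$$h(x)=g(x)+2\max\{\operatorname{dist}(x,Z')-\kappa,0\}.$$
The function $h$ is convex and $3$-Lipschitz on $X$, and $0\le h\le5\eta$ on $Z$.

*Step 2: the function.* Put $f_0(x)=\|x\|$ and $\Lambda_1=1$. Suppose that $f_{j-1}$ and $\Lambda_j$ have been defined. Let $L_j\ge1$ be a Lipschitz constant of $f_{j-1}$ on $X$, and put
$$M_j=32(L_j+j\Lambda_j).$$
Choose $\eta_j\in(0,1)$ so small that
$$5M_j\eta_j\le2^{-j-1}\min\{a,\kappa_1,\dots,\kappa_{j-1}\},\qquad\min\{3M_jt,5M_j\eta_j\}\le2^{-j}\omega(t)\quad(t>0).$$
The second requirement can be met because $\omega$ is positive and nondecreasing and $\omega(t)/t\to\infty$. Let $h_j,\tau_j,\kappa_j$ be given by Step 1 for $\eta=\eta_j$, and put
$$f_j=f_{j-1}+M_jh_j,\qquad\Lambda_{j+1}=\Lambda_j+96/\tau_j .$$
The $f_j$ converge uniformly on $Z$ to a convex function $f$ with $\|x\|\le f(x)\le2$ and $f(0)<a$. Moreover,
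$$0\le f-f_j\le\kappa_j,\qquad|f(x)-f(y)|\le\|x-y\|+\omega(\|x-y\|)\quad(x\ne y).\tag{5.5}$$

In the next two steps we fix $j$ and drop it from $L_j$, $M_j$, $h_j$, $\tau_j$ and $\kappa_j$. Put $\Lambda'=(2j+1)\Lambda_j$, so that $M\ge8(L+\Lambda')$, and put $T=f-f_j$.

*Step 3: a steep subgradient.* Suppose that $f$ has slope at most $\Lambda'$ at $y\in Z$. We claim that there are $\zeta\in X^*$ and $z\in Z$ such that
$$\zeta(x-y)\le f(x)-f(y)\ \ (x\in Z),\qquad\|\zeta\|\le5M,\qquad\|z-y\|\le2\tau,\qquad\zeta(z-y)\ge M\tau/2.\tag{5.6}$$

Let $v$ be a point of the weakly compact set $Z'$ nearest to $y$, and put $\ell=\|v-y\|$. Suppose that $\ell>\kappa$, and move from $y$ to $y+\lambda(v-y)$ with $\lambda>0$ small. Then $h$ decreases by at least $\lambda\ell$, and $f_{j-1}$ increases by at most $L\lambda\ell$. By convexity and (5.5), $T$ increases by at most $\lambda\kappa\le\lambda\ell$. So $f$ decreases by at least $(M-L-1)\lambda\ell>\Lambda'\lambda\ell$, a contradiction. Hence $\ell\le\kappa$.

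It follows that $h(y)=g(y)$. Choose an index $i$ at which the maximum defining $g(y)$ is attained. Since $h\ge g$, we have $\xi_i\in\partial h(y)$.

The point $y$ minimizes $f_j+\Lambda'\|\cdot-y\|+T$ over $Z$. By the sum rule, there is $\xi\in X^*$ with
$$\|\xi\|\le L+3M+\Lambda'\le4M,\qquad\xi(x-y)\le T(x)-T(y)\le\kappa\quad(x\in Z).$$
Taking $x=v-\tau u_i$, which is allowed by (5.4), we get $\xi(\tau u_i)\ge-4M\kappa-\kappa\ge-5M\kappa$.

Choose $\xi_0\in\partial f_{j-1}(y)$, and put $\zeta=\xi_0+M\xi_i+\xi$ and $z=v+\tau u_i$. Then $\|\zeta\|\le2L+4M+\Lambda'\le5M$, and the first three assertions of (5.6) hold. Finally,
$$\zeta(z-y)=\zeta(v-y)+\zeta(\tau u_i)\ge-5M\kappa-L\tau+\tfrac34M\tau-5M\kappa\ge M\tau/2 .$$

*Step 4: the ladder.* Put $C=\{x\in Z:f(x)\le a\}$ and $S=\{x\in Z:f(x)=a\}$. Let $G_j$ be the set of points of $S$ at which $f$ has slope at most $\Lambda_j$.

Suppose that $y_0\in G_j$, $w\in C$ and $\|w-y_0\|<r\le\tau/24$. By Ekeland's principle, $f$ has slope at most $\Lambda'$ at a point $y\in Z$ such that
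$$\Lambda'\|y-w\|\le a-f(y)\le\Lambda_j(r+\|y-w\|).$$
The second inequality holds because $y_0\in G_j$. Hence
$$y\in C,\qquad\|y-w\|\le\frac r{2j},\qquad a-f(y)\le2\Lambda_jr.$$

Take $\zeta$ and $z$ from (5.6). Then $\zeta(x-y)\le2\Lambda_jr$ for all $x\in C$. Apply Ekeland's principle to $-\zeta$ on $C$, starting from $y$, with constant $M/8$. We obtain $y'\in C$ such that
$$\|y'-y\|\le\frac{16\Lambda_jr}M\le\frac r{2j}$$
and such that
$$\Psi(x):=\tfrac M8\|x-y'\|-\zeta(x-y')\ge0\quad\text{for all }x\in C.$$
The function $\Psi$ is convex and $6M$-Lipschitz, and it vanishes at $y'$. By (5.6),
$$\Psi(z)\le\tfrac14M\tau-\tfrac12M\tau+6M\|y'-y\|\le-\tfrac18M\tau.$$
By Lemma 5.2, $y'\in S$ and $f$ has slope at most $96/\tau$ at $y'$. So $y'\in G_{j+1}$ and $\|y'-w\|\le r/j$. This is (3.1) in $C$ with $\varphi(t)=t$.

We must also show that some $G_j$ is nonempty. By Ekeland's principle, the function $\|z_0-\cdot\|$ on $C$ has slope at most $1/2$ at some $y\in C$. Since $z_0\notin C$, Lemma 5.2 applies to
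$$\Psi(x)=\|z_0-x\|-\|z_0-y\|+\tfrac12\|x-y\|.$$
As $\Lambda_j\to\infty$, we get $y\in G_j$ for all large $j$. After deleting finitely many terms, $\{G_j\}$ is a ladder in $C$.

*Step 5: passing to $K$.* Define
$$\tilde f(x)=\max\{f(x),8\|x\|-4\}\ \text{ on }Z,\qquad\tilde f(x)=8\|x\|-4\ \text{ on }K\setminus Z.$$
The second formula is valid wherever $\|x\|\ge3/4$. Hence $\tilde f$ is uniformly continuous and locally convex, and therefore convex. We have $\{\tilde f\le a\}=C$ and $\{\tilde f=a\}=S$. Since $C$ is weakly compact, $\tilde f$ attains its infimum, which is less than $a$. By Lemma 3.3, $\tilde f$ is resistant.

Let $t=\|x-y\|\in(0,1]$. Dividing $[x,y]$ into four equal parts and using (5.5), we obtain $|\tilde f(x)-\tilde f(y)|\le8t+4\omega(t)$. Since $t/\omega(t)$ is bounded on $(0,1]$, a small positive multiple of $\tilde f$ has all the required properties. □

**Example 5.4.** Let $M_n=(n!)^3$, and put
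$$K=\{x\in\ell_2:0\le x_n\le2^{-n}/M_n\text{ for all }n\},\qquad f(x)=\sum_nM_nx_n .$$
The set $K$ is compact, and $f$ is affine and continuous on $K$ with $\min f=0$. We show that *the set of all $A\in\mathfrak A_c$ with a fixed point in $S=\{f=1/2\}$ is not σ-upper porous.*

Let $G_j=\{y\in S:y_n=0\text{ for }n>j\}$; this set contains $(1/2,0,0,\dots)$. For $y\in K$ with $f(y)\le1/2$, put
$$e(y)=\tfrac12-\sum_{n\le j}M_ny_n,\qquad Qy=\big(y_1,\dots,y_j,e(y)/M_{j+1},0,0,\dots\big).$$
Then $\sum_{n>j}y_n\le e(y)/M_{j+1}$. If $\operatorname{dist}(y,G_j)<r\le2^{-j-1}/(jM_j)$, then $0\le e(y)\le jM_jr$. Hence $Qy\in G_{j+1}$ and
$$\|Qy-y\|\le\frac{2jr}{(j+1)^3}\le\frac rj.$$

The mapping $Q$ is continuous. Lemma 3.1, with $I=S$ and $b=QA$, shows that the sets $\{A\in\mathfrak A_c:A(S)\subset G_j\}$ satisfy (3.1) with $\varphi(t)=t$. They are nonempty by the same lemma with a constant $b$. By Lemma 3.2, the set $\{A\in\mathfrak A_c:A(S)\subset S\}$ is not σ-upper porous. Since $S$ is compact and convex, each of its members has a fixed point in $S$ by Schauder's theorem.

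## 6. Weakly normal sequences in the product metric

In this section $f$ is admissible and nonconstant, $\inf f=0$, and $Y$ is $(\mathfrak M,\rho_1)$ or $(\mathfrak M_c,\rho_1)$.

**Theorem 6.1.** *The sequences in $Y$ which are not weakly normal do not form a σ-upper porous set.*

*Proof.* Apply Ekeland's principle with a large constant $\Lambda$, starting from a point at which $f>0$. This gives $x_0\in K$ such that $f(x_0)>0$ and $f$ has slope at most $\Lambda$ at $x_0$. By Lemma 3.1, some $J\in\mathfrak A_c$ fixes $x_0$. Put
$$m_n(\mathbf A)=\min\{1,\|A_1x_0-x_0\|,\dots,\|A_nx_0-x_0\|\}.$$
The function $m_n$ is $2^n$-Lipschitz on $Y$. The sets
$$G_j=\{\mathbf A\in Y:m_n(\mathbf A)\le3^j2^{-n/4^j}\text{ for all }n\}$$
increase and contain the constant sequence $\{J\}$.

Suppose that $\operatorname{dist}(\mathbf A,G_j)<r\le1/(4j)$, and let $2^{-N-1}<r\le2^{-N}$. Let $\mathbf B$ be obtained from $\mathbf A$ by replacing $A_{2N}$ with $J$. Then $\rho_1(\mathbf A,\mathbf B)\le4r^2\le r/j$. For $n\ge2N$ we have $m_n(\mathbf B)=0$. For $n<2N$ and $l=\lceil n/4\rceil$,
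$$m_n(\mathbf B)\le m_l(\mathbf A)\le3^j2^{-l/4^j}+2^{l-N}\le3^j2^{-n/4^{j+1}}+2\cdot2^{-n/4}\le3^{j+1}2^{-n/4^{j+1}}.$$
So $\mathbf B\in G_{j+1}$, and $\{G_j\}$ is a ladder for $\varphi(t)=t$.

Choose $n_1<n_2<\cdots$ such that $3^j2^{-n/4^j}\le1/n$ for $n\ge n_j$, and put $\eta_j=4^{-n_{j+1}}$. Let $\mathbf A$ belong to the set $E$ of Lemma 3.2. For $n_j\le n<n_{j+1}$,
$$m_n(\mathbf A)\le1/n+2^n\eta_j\le2/n.$$
Hence for every large $n$ there is $k\le n$ with $f(A_kx_0)\ge f(x_0)-2\Lambda/n$. For $\varepsilon=f(x_0)$, any numbers $\delta_n$ satisfying the inequality in Definition 1.1 therefore have $\limsup_nn\delta_n\le2\Lambda$. So no element of $E$ is weakly normal, and Lemma 3.2 completes the proof. □

**Theorem 6.2.** *For each $\varepsilon>0$, the set*
$$O_\varepsilon=\Big\{\mathbf A\in Y:\sup_{x\in K}f(A_Nx)<\varepsilon\text{ for some }N\Big\}$$
*has a porous complement.*

*Proof.* Choose $A\in\mathfrak A_c$ and $z\in K$ with $f(z)\le\varepsilon/4$. Let $\chi:K\to[0,1]$ be continuous, equal to $0$ where $f\le\varepsilon/4$ and to $1$ where $f\ge\varepsilon/2$. The mapping
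$$Dx=(1-\chi(x))Ax+\chi(x)z$$
belongs to $\mathfrak A_c$ and satisfies $f(Dx)\le\varepsilon/2$ on $K$. Choose $c\in(0,1)$ such that $|f(x)-f(y)|\le\varepsilon/4$ whenever $\|x-y\|\le c$.

Given $\mathbf A\in Y$ and $r\in(0,1]$, let $r/4<2^{-N}\le r/2$, and replace $A_N$ with $D$. The ball of radius $cr/4$ about the resulting sequence lies in $\bar B(\mathbf A,r)$. The $N$th term of each of its elements is within $c$ of $D$, so this ball also lies in $O_\varepsilon$. □

## 7. Proofs of the main results

Parts (a) and (b) of Theorem 2.1 are Theorems 4.1 and 5.1.

In Theorem 2.2(a), a set with nonempty relative interior is thick by Example 1.4. If the relative interior is empty, then Theorem 5.3 supplies the required resistant function, and so $K$ is not thick by Theorem 4.1. Part (b) is Theorem 4.2.

Theorem 2.3(a) is Theorem 6.1. For part (b), Theorem 6.2 shows that $\bigcap_{q\ge1}O_{1/q}$ has a σ-porous complement. Let $\mathbf A$ belong to this intersection and let $\varepsilon>0$. Then $\sup_xf(A_Nx)<\inf f+\varepsilon$ for some $N$. By uniform continuity, the same inequality holds for $B_N$ whenever $\mathbf B$ is close enough to $\mathbf A$. Applying it at the point $B_{N-1}\cdots B_1x$ completes the proof. □
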